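\documentclass{article}
\usepackage{amsmath}
\newcommand{\E}{\mathrm{E}}
\newcommand{\Rinf}{R_{\mathrm{inf}}}
\newcommand{\Rno}{R_{\mathrm{no\,inf}}}

\begin{document}

\title{The fitness value of old news}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In standard models of bet-hedging, a cue shared by a population is worth no
more than its mutual information with the environment, so a cue that predicts
nothing is worth nothing. Here we determine how far this bound extends to
organisms with life stages, such as ages, sizes or habitats. We consider large,
density-independent populations, finitely many environments drawn independently
each year, cues that do not anticipate later years, and lineages that may
remember their own histories. Suppose that a cue carries $I$ nats about the
current environment, given the past. The supremum of its fitness value, over all
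such models with $m$ stages, is exactly $I+\gamma_m$, where $\gamma_1=0$,
$\gamma_2=1-\log 2$, and $\log(m/4)\le\gamma_m\le\log m$. Thus with two stages, a
cue that predicts nothing can multiply annual growth by nearly $e/2$, and by no
more. Furthermore, for every distribution of environments and every fixed delay,
we construct life cycles in which a delayed report of the environment is worth
nearly its whole entropy, the most that any cue can be worth. Such a report has
no predictive information and no decision-theoretic value. The constructions
that approach these limits use strong selection.
\end{abstract}

\section{Introduction}

Organisms carry many records of conditions that have come and gone. The usual
explanation is that the past helps to predict the future, and the usual
corollary is that whatever fails to predict should be forgotten
\cite{Bialek01,Marzen18}.

The theory of bet-hedging gives this view a quantitative form. Building on work
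about gambling and investment \cite{Kelly56,Barron88}, Bergstrom and Lachmann
\cite{Bergstrom05} measured the \emph{fitness value} $G$ of a cue by the increase
in long-term growth rate that it allows. For annual organisms they found that
$G$ is pieced together from the mutual information between cue and environment
and the decision-theoretic value of the cue (see also \cite{Donaldson10}). They
also bounded $G$ by the mutual information, and hence by the entropy of the
environment, whatever the fitnesses may be. On this account there should be no
value in the following kind of cue.

\begin{quote}
{\bf Definition:} A cue is \emph{old news} if, even when combined with all
earlier cues and environments, it is independent of the present and future
environments.
\end{quote}

Later work carried the bound to correlated environments and inherited memory,
where mutual information gives way to directed information
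\cite{Permuter11,Rivoire11,Kobayashi17}. It also showed that the bound can fail
when individuals make separate errors of perception, because the population then
knows more than any member does \cite{Rivoire11,Kobayashi19}. Neither
development gives any value to old news. In these models, however, an
individual's options and payoffs do not depend on what it has inherited. Real
individuals are seeds or adults, large or small, in one habitat or another, and
they cannot change these things at will \cite{Tuljapurkar90}.

There is reason to expect this to matter. In a fluctuating environment the best
action of an individual depends on the fortunes of its relatives
\cite{McNamara95,McNamara97}, and an investor who pays transaction costs must
attend to her current holdings even when returns are independent \cite{Davis90}.
But how much can old news be worth? Applied to entire sequences, the classical
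argument bounds $G$ by the mutual information per year between the history of
cues and the history of environments \cite{Barron88,Kobayashi15}. This quantity
cannot tell a perfect forecast from a report that arrives years late, and so it
might seem far too generous. We show that for independent years it cannot be
improved, even for the late report, unless the life cycle is restricted. We then
find the best possible bound, in terms of directed information, for life cycles
with a given number of stages.

\section{A model with life stages}

All logarithms are natural. Environments, cues, stages and phenotypes each range
over a finite set, and we discard values of probability zero.

The environments $\Phi_t$ of successive years are independent, with a common
distribution $p$ and entropy $H(\Phi)$. The population is founded in year 1,
which finitely many years may precede. At the start of each year $t\ge1$, all
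individuals see the same cue $C_t$. Let $P_t$ denote the past, meaning all
environments and cues before year $t$. We assume that $\Phi_t$ is independent of
$P_t$, while $C_t$ may depend on $\Phi_t$ and $P_t$ in any way. The information
carried by the cue is the directed information rate
\begin{equation}
I=\limsup_{N\to\infty}\frac1N\sum_{t=1}^N I(\Phi_t;C_t\mid P_t).
\end{equation}
If the pairs $(\Phi_t,C_t)$ are independent and identically distributed, this is
the usual $I(\Phi;C)$. For old news it is zero.

Each individual is in one of $m$ \emph{stages}, and knows which. After seeing
the cue it adopts a phenotype. In environment $\phi$, an individual with stage
$s$ and phenotype $j$ leaves $w_\phi(s,j,s')\ge0$ individuals of stage $s'$ next
year, counting itself if it survives. These numbers, together with the number
$f(s)\ge0$ of founders in each stage, make up a \emph{life cycle}. Population
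sizes are treated as continuous, and there is no density dependence.

A \emph{plan} specifies the phenotype $j_t$ in each year as a function of the
stages $s_1,\dots,s_t$ through which the lineage has passed and the cues
$C_1,\dots,C_t$. After $N$ years it yields a population of size
\begin{equation}\label{eq:Z}
Z_N=\sum_{s_1,\dots,s_{N+1}}f(s_1)\prod_{t=1}^N w_{\Phi_t}(s_t,j_t,s_{t+1}).
\end{equation}
A \emph{strategy} divides the founders among plans, and its $Z_N$ is the
corresponding average of (\ref{eq:Z}). This includes ordinary bet-hedging and
every form of inherited memory, since random choices made along a lineage could
equally have been made in advance by its founder. A strategy is
\emph{uninformed} if its plans ignore the cues. Let
\[
\Rinf=\limsup_{N\to\infty}\frac1N\max\E\log Z_N,
\]
with the maximum over all strategies, and define $\Rno$ in the same way with
uninformed strategies.\footnote{The maximum is taken separately for each $N$. If
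all the $w_\phi(s,j,s')$ are positive, every stage holds at least a fixed share
of the population after the first year. Restarting an $N$-year strategy then
costs a bounded amount of log growth, so $\Rno$ is approached by periodic
strategies.} The fitness value of the cue is $G=\Rinf-\Rno$. To keep both rates
finite, we assume that choosing phenotypes uniformly at random never gives
$Z_N=0$. The model of ref.~\cite{Bergstrom05} has $m=1$.

We will repeatedly use one form of Jensen's inequality. For numbers $a_i\ge0$
and a probability distribution $q$,
\begin{equation}\label{eq:jensen}
\log\sum_i a_i\ \ge\ \sum_i q_i\log\frac{a_i}{q_i},
\end{equation}
with equality when $q_i$ is proportional to $a_i$.

Two familiar facts hold for every life cycle. The first is the entropy bound
\begin{equation}\label{eq:entropy}
G\le H(\Phi).
\end{equation}
As in refs.~\cite{Barron88,Bergstrom05}, let an uninformed founder invent a
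sequence $c$ of $N$ cues with probability $\Pr(c)$, and let its lineage act as an
informed one would on seeing $c$. Apply (\ref{eq:jensen}) to the sum over $c$,
with $q_c=\Pr(c\mid\Phi_1,\dots,\Phi_N)$. The loss in $\E\log Z_N$ is at most the
mutual information between the two sequences, which is at most $NH(\Phi)$.

The second is that old news has no decision-theoretic value, in that it cannot
raise the maximum of $\E Z_N$. Put $r_{N+1}(s)=1$ and
$r_t(s)=\max_j\sum_{s'}\E[w_\Phi(s,j,s')]\,r_{t+1}(s')$. Under old news, $\Phi_t$
is independent of the numbers of individuals of each stage and phenotype in year
$t$. The expected total of $r_t$ over the population therefore cannot increase
with $t$. It stays constant under the uninformed plan that always takes a
maximizing $j$.

\section{Two examples}

It helps to have a class of life cycles in which growth rates are easy to
estimate. Suppose that $\Phi_t=(X_t,Y_t)$ has two independent components. The
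component $Y_t$ sets the fecundity of each parent, and $X_t$ sets how many
offspring become established in each stage:
\begin{equation}\label{eq:simple}
w_{(x,y)}(s,j,s')=v_{sj}(y)\,z_{s'}(x).
\end{equation}
Take the cue $C_t=X_{t-1}$, which is old news. Apart from one factor at each
end, the product in (\ref{eq:Z}) regroups into the factors
$z_{s_t}(X_{t-1})v_{s_tj_t}(Y_t)$ for $2\le t\le N$. Suppose that after a
uniformly random first year, individuals in stage $s$ who see the cue $x$ adopt
phenotype $j$ with probability $\rho(j|s,x)$. The population then grows at rate
\begin{equation}\label{eq:R}
R(\rho)=\E\log\sum_{s,j}z_s(X)\,\rho(j|s,X)\,v_{sj}(Y).
\end{equation}
On the other hand, for any positive function $g$,
\begin{equation}\label{eq:certificate}
\Rno\le\E\log g(X,Y)+\log B,\qquad
B=\sum_s\max_j\E\Bigl[\frac{z_s(X)v_{sj}(Y)}{g(X,Y)}\Bigr].
\end{equation}
To see this, note that under an uninformed plan the phenotypes in each term of
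(\ref{eq:Z}) are not random, and that the pairs $(X_{t-1},Y_t)$ are independent.
The expectation of $Z_N/\prod_{t=2}^N g(X_{t-1},Y_t)$ is thus at most a constant
times $B^{N-1}$. The same holds for mixtures of plans, and concavity of the
logarithm gives (\ref{eq:certificate}).

\subsection*{Example 1}

An annual plant scatters its seeds evenly between a field and a marsh, which are
its two stages. Summers are wet or dry with equal probability. The number of
seeds that a plant sends to each habitat is as follows.

\begin{center}
\begin{tabular}{rccc}
&Field, phenotype 1&Field, phenotype 2&Marsh, either phenotype\\
Wet&2&0&0\\
Dry&0&2&3
\end{tabular}
\end{center}

\noindent Independently, half of all years end in a flood that destroys the
seeds in the marsh. The cue tells whether last year ended in a flood.

If field plants adopt phenotype 1 with probability $5/8$, the number of field
seeds is multiplied by $5/4$ in a wet year, by $3/4$ in a dry year after a flood,
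and by $15/4$ in any other dry year. Take these factors as $g$. The expectation
in (\ref{eq:certificate}) is $4/5$ for either field phenotype and $1/5$ in the
marsh. Hence $B=1$, no uninformed strategy does better, and
$\Rno=\frac14\log(1125/256)$.

An informed field plant can hedge evenly after a flood, and otherwise adopt
phenotype 1. The four equally likely growth factors are then $1,1,2,3$, so that
$\Rinf\ge\frac14\log6$ and
\[
G\ge\tfrac14\log(512/375)\approx0.078 .
\]
News of the flood says nothing about the coming summer, yet it is worth more
than 8\% a year. It tells a field plant whether it has relatives in the marsh to
cover the risk of drought.

\subsection*{Example 2}

With a longer life cycle the effect can be made as large as (\ref{eq:entropy})
permits.

\begin{quote}
{\bf Result 1.} For every distribution $p$ on finitely many environments, every
delay $D\ge1$ and every $\epsilon>0$, there is a life cycle with finitely many
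stages in which the cue $C_t=\Phi_{t-D}$ has fitness value
$G\ge H(\Phi)-\epsilon$.
\end{quote}

Number the environments $0,\dots,n-1$, and fix an integer $L\ge1$ and a strength
of selection $\lambda>0$. An organism lives for $T=DL$ years and is then replaced
by newborns. The founders are newborn, with total size 1. The organism has $D$
organs, which it uses in rotation, one per year. Its phenotype in year $t$ of
life is the amount $j_t\in\{0,\dots,L(n-1)\}$ by which it enlarges the organ in
use. That organ then has size
\[
A_t=j_t+j_{t-D}+j_{t-2D}+\cdots,
\]
where the sum stops at birth. The stage of an individual is the list of
phenotypes it has adopted since birth. Large organs pay off in good years, but
growth is costly: in year $t$ the number of such individuals is multiplied by
$\exp[\lambda(2A_t\Phi_t-j_t^2)]$.

Let $K_t=\Phi_t+\Phi_{t+D}+\Phi_{t+2D}+\cdots$, where the sum stops at the end of
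the current lifetime. Exchanging the order of summation gives
$\sum_tA_t\Phi_t=\sum_tj_tK_t$, so lifetime fitness is
\begin{equation}\label{eq:life}
\exp\Bigl[\lambda\sum_{t=1}^TK_t^2\Bigr]\,
\exp\Bigl[-\lambda\sum_{t=1}^T(j_t-K_t)^2\Bigr].
\end{equation}
The first factor is beyond the organism's control, and we write $T\mu$ for its
expected logarithm. An incomplete lifetime changes $\log Z_N$ by a bounded
amount, so we may suppose that $N$ is a multiple of $T$.

Let an informed individual choose $j_1,\dots,j_D$ independently and uniformly at
random, and afterwards take $j_t=\max(0,\,j_{t-D}-C_t)$. Whatever the
environments, a fraction at least $(nL)^{-D}$ of the newborns have $j_t=K_t$ for
all $t\le D$. Since $K_t=K_{t-D}-\Phi_{t-D}$, these individuals have $j_t=K_t$
throughout life. Therefore
\[
\Rinf\ge\mu-\frac{\log(nL)}{L}.
\]

Stages here are determined by earlier phenotypes, so an uninformed plan is just
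a fixed sequence $j_1,\dots,j_N$. Different sequences of environments give
different integer sequences $K_1,\dots,K_N$, because the environments can be
recovered by taking differences. By (\ref{eq:life}),
\[
\E\Biggl[\frac{Z_N}{\prod_{t=1}^N e^{\lambda K_t^2}\,p(\Phi_t)}\Biggr]
=\sum_{\phi_1,\dots,\phi_N}\ \prod_{t=1}^Ne^{-\lambda(j_t-K_t)^2}
\le\vartheta^N,\qquad
\vartheta=\sum_{i=-\infty}^{\infty}e^{-\lambda i^2}.
\]
This bound passes to mixtures of plans, and concavity of the logarithm gives
$\Rno\le\mu-H(\Phi)+\log\vartheta$. Subtracting,
\begin{equation}
G\ge H(\Phi)-\frac{\log(nL)}{L}-\log\vartheta .
\end{equation}
The last two terms vanish as $L$ and $\lambda$ grow, which proves Result 1.

\section{Generalizing the examples}

Example 2 needs many stages. To learn what is possible with only $m$, we first
study one decision in isolation. A stage contributes to later generations to the
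extent that the past has made it abundant and the future will make it
productive. Under strong selection one stage tends to dominate, which suggests
the following definition.

\begin{quote}
{\bf Definition:} A \emph{contest} among $m$ stages consists of independent,
finite-valued random variables $X$ and $Y$, and real scores $\alpha_s(x)$ and
$\beta_s(y)$ for $s=1,\dots,m$. Its \emph{winner} $S$ is the stage that maximizes
$\alpha_s(X)+\beta_s(Y)$, with ties going to the smallest $s$. The constant
$\gamma_m$ is the supremum of $I(X;Y\mid S)$ over all contests among $m$ stages.
\end{quote}

Subtracting a small multiple of $s$ from $\alpha_s$ removes all ties without
changing the winner.

\subsection*{The size of $\gamma_m$}

Since $X$ and $Y$ are independent and together determine $S$,
\begin{equation}\label{eq:three}
I(X;Y\mid S)=H(S|X)+H(S|Y)-H(S).
\end{equation}
This is at most $H(S)$, so $\gamma_m\le\log m$ and $\gamma_1=0$. For a lower
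bound, put $k=\lceil m/2\rceil$, and let $X$ be uniform on $\{1,\dots,k\}$ and $Y$
uniform on $\{0,\dots,k-1\}$. With $\alpha_s(x)=2sx-s^2$ and $\beta_s(y)=2sy$, the
winner is $S=X+Y$. Then (\ref{eq:three}) gives
$\gamma_m\ge2\log k-\log m\ge\log(m/4)$.

For two stages we can find the constant exactly. Let $h$ be the binary entropy
function. Take $X$ and $Y$ uniform on $\{1,\dots,k\}$, and let stage 1 win when
$X\ge Y$. As $k$ grows, $H(S|X)$ and $H(S|Y)$ both tend to $\int_0^1h=1/2$, while
$H(S)$ tends to $\log2$. Thus $\gamma_2\ge1-\log2$.\footnote{This number is
familiar as the mutual information between the smaller and the larger of two
independent draws from a continuous distribution \cite{Ebrahimi04}. What we need
is that no other contest gives more.}

Now take any contest between two stages. Write $X$ as a function of a variable
$\omega$, uniform on $(0,1)$ and independent of $Y$, in such a way that
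$\alpha_1(X)-\alpha_2(X)$ is nondecreasing in $\omega$. Given $Y=y$, stage 1 wins
when $\omega>1-\theta$ and loses when $\omega<1-\theta$, where
$\theta=\Pr(S=1\mid Y=y)$. For a real number $\tau$, define
\[
q(1|\omega)=\frac{\omega e^{2\tau}}{1-\omega+\omega e^{2\tau}},\qquad
q(2|\omega)=\frac{1-\omega}{1-\omega+\omega e^{2\tau}} .
\]
Entropy is at most cross-entropy, so
$H(S|X)=H(S|\omega)\le\E[-\log q(S|\omega)]$. Given $Y=y$, this expectation is
\begin{align*}
&-\int_{1-\theta}^1(2\tau+\log\omega)\,d\omega
-\int_0^{1-\theta}\log(1-\omega)\,d\omega
+\int_0^1\log(1-\omega+\omega e^{2\tau})\,d\omega\\
&\qquad=\bigl[1-h(\theta)-2\tau\theta\bigr]+\bigl[\tau+\tau\coth\tau-1\bigr],
\end{align*}
where $\tau\coth\tau$ is read as 1 at $\tau=0$. When we average over $y$, the term
$h(\theta)$ becomes $H(S|Y)$ and $\theta$ becomes $\bar\theta=\Pr(S=1)$. Hence
\[
H(S|X)+H(S|Y)\le\tau\coth\tau+\tau(1-2\bar\theta).
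\]
We may assume $0<\bar\theta<1$, since otherwise (\ref{eq:three}) is zero. Choose
$\tau$ so that $e^{2\tau}=\bar\theta/(1-\bar\theta)$. Then
$H(S)=\log(2\cosh\tau)+\tau(1-2\bar\theta)$, and so
\[
I(X;Y\mid S)\le\tau\coth\tau-\log(2\cosh\tau).
\]
The right side is even in $\tau$, and its derivative
$(\tanh\tau-\tau)/\sinh^2\tau$ is negative for $\tau>0$. Its maximum is therefore
its value at zero, which is $1-\log 2$. In summary,
\begin{equation}\label{eq:gamma}
\gamma_1=0,\qquad\gamma_2=1-\log2,\qquad\log(m/4)\le\gamma_m\le\log m .
\end{equation}

We also need to know that choosing the winner softly gains nothing. For
independent $X$ and $Y$,
\begin{equation}\label{eq:soft}
\Pr(S=s\mid x,y)\propto e^{\alpha_s(x)+\beta_s(y)}
\quad\text{implies}\quad I(X;Y\mid S)\le\gamma_m .
\end{equation}
Indeed, such an $S$ can be realized as the almost surely unique maximizer of
$\alpha_s(X)+\beta_s(Y)+\xi_s$, where the $\xi_s$ are standard Gumbel variables
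independent of one another and of $(X,Y)$ \cite{McFadden74}. Round the vector
$\xi$ to a point $\xi'$ of a finite grid. The new maximizer $S'$ is the winner of
a contest between $X$ and $(Y,\xi')$, so
$I(X;Y\mid S')\le I(X;Y,\xi'\mid S')\le\gamma_m$. As the grid is refined and
extended, $\Pr(S'\ne S)\to0$, and (\ref{eq:soft}) follows by continuity.

\subsection*{The cost of ignoring the past once}

Consider the expression $R(\rho)$ in (\ref{eq:R}), for any independent
finite-valued $X$ and $Y$, any finite set of options $j$, and any non-negative
$z$ and $v$. Call a rule \emph{blind} if it does not depend on $x$. We claim that
for every $\rho$ there is a blind rule $\rho_0$ with
\begin{equation}\label{eq:once}
R(\rho_0)\ge R(\rho)-\gamma_m .
\end{equation}
It is enough to treat positive $z$ and $v$. In the general case we add
$\epsilon$ to all their entries, and take a limit of the resulting blind rules
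along a convergent subsequence as $\epsilon\to0$.

We first replace the options by specialists, each of which succeeds for only one
value of $y$. Reductions of this kind are standard when there is a single stage
\cite{Haccou95,Donaldson10}. Let $\rho_0$ be the best blind rule, and put
\begin{align*}
\bar v_s(y)&=\sum_j\rho_0(j|s)v_{sj}(y),&
W(x,y)&=\sum_sz_s(x)\bar v_s(y),\\
\kappa_s(y)&=\Pr(y)\,\E\Bigl[\frac{z_s(X)}{W(X,y)}\Bigr],&
b_s&=\sum_y\kappa_s(y)\bar v_s(y).
\end{align*}
Then $\sum_sb_s=1$. Shifting stage $s$ slightly toward option $j$ cannot improve
$\rho_0$, so $\sum_y\kappa_s(y)v_{sj}(y)\le b_s$. In terms of
$o_s(y)=b_s/\kappa_s(y)$, this says that $\sum_yv_{sj}(y)/o_s(y)\le1$. Each option
is therefore matched or beaten by a mixture of specialists, where the specialist
for $y$ pays $o_s(y)$ if $Y=y$ and nothing otherwise. A rule $a(y|s,x)$ for
choosing among specialists earns
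\[
\tilde R(a)=\E\log\sum_sz_s(X)\,a(Y|s,X)\,o_s(Y),
\]
and we have just seen that $R(\rho)\le\max_a\tilde R(a)$. Yet blind rules gain
nothing from the replacement. If $a$ is blind, concavity of the logarithm gives
\[
\tilde R(a)-R(\rho_0)\le\log\sum_{s,y}\kappa_s(y)\,o_s(y)\,a(y|s)
=\log\sum_sb_s=0 .
\]
It remains to show that blind rules come within $\gamma_m$ of
$\max_a\tilde R(a)$.

Let $S$ be drawn from any conditional distribution $Q(s|x,y)$. By
(\ref{eq:jensen}),
\begin{equation}\label{eq:var}
\tilde R(a)\ge\E\log[z_S(X)o_S(Y)]+\E\log a(Y|S,X)+H(S|X,Y),
\end{equation}
with equality when $Q(s|x,y)$ is the share of descendants due to stage $s$. This
is the retrospective description of selection used in ref.~\cite{Kobayashi15}.
Define
\[
\Psi(Q)=\E\log[z_S(X)o_S(Y)]+H(S|X)-H(Y).
\]
By independence of $X$ and $Y$, we have $H(S|X)-H(Y)=H(S|X,Y)-H(Y|S,X)$. Since
$\E\log a(Y|S,X)\le-H(Y|S,X)$, the case of equality in (\ref{eq:var}) shows that
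\begin{equation}\label{eq:up}
\max_a\tilde R(a)\le\max_Q\Psi(Q).
\end{equation}
Conversely, for any $Q$, inserting the blind rule $a(y|s)=\Pr(Y=y\mid S=s)$ in
(\ref{eq:var}) gives
\begin{equation}\label{eq:down}
\tilde R(a)\ge\Psi(Q)-I(X;Y\mid S).
\end{equation}

Fix $\eta>0$, and let $Q$ maximize $\Psi(Q)+\eta H(S|X,Y)$. Then
$\Psi(Q)\ge\max\Psi-\eta\log m$. Every entry of $Q$ is positive. If one were
zero, mixing in a small amount $\delta$ of the uniform distribution would raise
$H(S|X,Y)$ by an amount of order $\delta\log(1/\delta)$, while lowering the
concave function $\Psi$ by at most a constant times $\delta$. Hence for each
$(x,y)$ the partial derivatives with respect to $Q(s|x,y)$ are the same for all
$s$. In other words,
\[
\log\frac{z_s(x)}{\Pr(S=s\mid X=x)}+\log o_s(y)-\eta\log Q(s|x,y)
\]
does not depend on $s$. So $Q$ has the form in (\ref{eq:soft}), and
$I(X;Y\mid S)\le\gamma_m$. By (\ref{eq:up}) and (\ref{eq:down}), some blind rule
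comes within $\gamma_m+\eta\log m$ of $\max_a\tilde R(a)$. Letting $\eta\to0$
proves (\ref{eq:once}).

\section{Bounding the fitness value with $m$ stages}

We now return to arbitrary life cycles, which need not have the form
(\ref{eq:simple}).

\begin{quote}
{\bf Result 2.} In the model of Section 2, every life cycle with $m$ stages and
every cue satisfy
\[
G\le I+\gamma_m .
\]
For each $m\ge1$ and each $I\ge0$, there are environments, cues and life cycles
for which $G$ is arbitrarily close to $I+\gamma_m$. When $I=0$, these cues can be
taken to be old news.
\end{quote}

To prove the bound, fix $N$ and an informed strategy, which we call Type A. We
take away its information in two steps.

\subsection*{Removing the forecast}

The first step is the causal form of the classical argument
\cite{Bergstrom05,Permuter11}. Type B individuals see all past environments, but
no cues. Each year a Type B lineage invents a cue according to the conditional
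distribution of $C_t$ given $P_t$, using the true past environments and its own
earlier inventions. (After a history of probability zero it chooses
arbitrarily.) It then behaves as Type A would. Write $\phi_{<t}$ and $c_{<t}$ for
the histories before year $t$. The final populations are related by
\[
Z^B_N(\phi)=\sum_cZ^A_N(\phi,c)\prod_{t=1}^N\Pr(c_t\mid\phi_{<t},c_{<t}).
\]
Because each $\Phi_t$ is independent of $P_t$, the true conditional distribution
of the cues given the environments is
$q_c=\prod_t\Pr(c_t\mid\phi_t,\phi_{<t},c_{<t})$. Using this in
(\ref{eq:jensen}) and averaging over $\phi$, we get
\begin{equation}\label{eq:B}
\E\log Z^B_N\ge\E\log Z^A_N-\sum_{t=1}^NI(\Phi_t;C_t\mid P_t).
\end{equation}

\subsection*{Removing the past}

Knowledge of one year's environment may be used again in many later years. To
pay for it only once, we apply (\ref{eq:once}) with whole plans for the future in
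the role of options.

A \emph{$t$-plan} specifies the phenotype in each year $u\ge t$ as a function of
$s_t,\dots,s_u$ and $\Phi_t,\dots,\Phi_{u-1}$. It makes no use of anything before
year $t$. Call a strategy \emph{blind up to $t$} if it has the following form.
In each year $u<t$, each individual of stage $s$ draws its phenotype afresh from
a fixed distribution $\pi_u(\cdot|s)$. At the start of year $t$, each individual
draws a $t$-plan from a fixed distribution that depends only on its stage, and it
and its descendants follow that plan.

Suppose that a strategy is blind up to $t<N$. A $t$-plan chooses its first
phenotype from the stage alone, so phenotypes in year $t$ also have a fixed
distribution $\pi_t(\cdot|s)$. Put $X=(\Phi_1,\dots,\Phi_t)$ and
$Y=(\Phi_{t+1},\dots,\Phi_N)$, which are independent. Let $z_s(X)$ be the number
of individuals in stage $s$ at the start of year $t+1$. It depends on the
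strategy only through $\pi_1,\dots,\pi_t$. Each of these individuals carries a
$(t+1)$-plan, obtained by substituting $s_t$ and $\Phi_t$ into the plan it
inherited. Let $\rho(j|s,X)$ be the fraction of them that carry the $(t+1)$-plan
$j$, chosen arbitrarily if $z_s(X)=0$. Finally, let $v_{sj}(Y)$ be the number of
descendants at the end of year $N$ of one individual that starts year $t+1$ in
stage $s$ with plan $j$. Then
\[
Z_N=\sum_{s,j}z_s(X)\,\rho(j|s,X)\,v_{sj}(Y),
\]
so $\E\log Z_N=R(\rho)$. By (\ref{eq:once}) we can replace $\rho$ by a blind rule
$\rho_0$ at a cost of at most $\gamma_m$. But $R(\rho_0)$ is the value of
$\E\log Z_N$ for the strategy that uses $\pi_1,\dots,\pi_t$ and then draws a
$(t+1)$-plan from $\rho_0(\cdot|s)$. That strategy is blind up to $t+1$.

The same argument turns Type B into a strategy that is blind up to 1, if we take
$X$ to be the environments before year 1 and $z_s=f(s)$. After $N$ such steps in
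all, we have lost at most $N\gamma_m$ and have a strategy that is blind up to $N$.
It is uninformed, because an $N$-plan consults no environment. Combining this
with (\ref{eq:B}), dividing by $N$ and taking upper limits gives
$\Rinf\le\Rno+I+\gamma_m$.

\subsection*{Approaching the bound}

Take any contest among $m$ stages without ties. Let $S(x,y)$ be its winner and
$M(x,y)$ the winning score. Let $(U,V)$ be a finite-valued pair with $I(U;V)=I$,
independent of $(X,Y)$; if $I=0$, take $U$ and $V$ constant. Draw an independent
copy of $(X,Y,U,V)$ each year, and put
\[
\Phi_t=(X_t,Y_t,U_t),\qquad C_t=(X_{t-1},V_t).
\]
Both $I(\Phi_t;C_t\mid P_t)$ and $I(\Phi_t;C_t)$ equal $I$, and for $I=0$ the cue
is old news.

We use a life cycle of the form (\ref{eq:simple}), with $(Y,U)$ in the place of
$Y$. A phenotype is a guess at the pair $(y,u)$. Let
$z_s(x)=e^{\lambda\alpha_s(x)}$, and let $v_{sj}(y,u)$ equal
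$e^{\lambda\beta_s(y)}$ if $j=(y,u)$ and zero otherwise.

Let an informed individual in stage $s$ who sees $(x,v)$ guess $(y,u)$ with
probability $\Pr(y\mid S=s,X=x)\Pr(u\mid V=v)$, and guess uniformly if the first
factor is undefined. In the growth factor for each year, keep only the term of
the winning stage. This gives
\[
\Rinf\ge\lambda\,\E M-H(Y|S,X)-H(U|V).
\]
For uninformed individuals, apply (\ref{eq:certificate}) with
\[
g(x,y,u)=e^{\lambda M(x,y)}\,\Pr\bigl(Y=y\mid S=S(x,y)\bigr)\,\Pr(U=u).
\]
The expectation belonging to stage $s$ and guess $(y,u)$ is
\[
\sum_x\frac{\Pr(x)\Pr(y)\,e^{\lambda[\alpha_s(x)+\beta_s(y)-M(x,y)]}}
{\Pr\bigl(Y=y\mid S=S(x,y)\bigr)} .
\]
As $\lambda\to\infty$, only the terms with $S(x,y)=s$ remain. If there are any,
they sum to $\Pr(S=s)$. Thus $B\to1$, and
\[
\Rno\le\lambda\,\E M-H(Y|S)-H(U)+o(1).
\]
Subtracting, $G\ge I+I(X;Y\mid S)-o(1)$. The contest can be chosen with
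$I(X;Y\mid S)$ as close to $\gamma_m$ as we like, and this completes the proof of
Result 2.

\section{Discussion}

Bergstrom and Lachmann \cite{Bergstrom05} gave two bounds on the fitness value of
a cue, and in our model life stages treat them very differently. The entropy
bound survives, and can be approached by a cue that has neither predictive
information nor decision-theoretic value. The mutual information bound must be
raised by exactly $\gamma_m$. By (\ref{eq:gamma}), a second stage already allows
old news to multiply annual growth by nearly $e/2\approx1.36$. With $m$ stages the
limiting factor lies between $m/4$ and $m$.

Why should an organism attend to a past that is independent of the future? The
independence holds for an individual picked at random today. Selection, however,
weights individuals by their share in the ancestry of later generations. An
individual of a given stage is likely to matter if the past has made its stage
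common, or if the future will favor that stage. If it learns that the first is
not so, it should act as though the second were. Among ancestors, past and future
are dependent, and $I(X;Y\mid S)$ measures by how much. In Example 2, selection
retains the individuals who happened to guess the lifetime totals of the
environment. For them, a good year does mean that less remains to come. They do
well to commit the gambler's fallacy, although the years are independent.

It follows that a response to past conditions need not be evidence that those
conditions predict anything. Result 2 also limits how much can be explained in
this way. Within the model, a cue whose value exceeds its information by more
than $1-\log2$ nats per year implies at least three stages, and in general an
excess of $\Delta$ implies at least $e^\Delta$ stages.

Several questions remain. We have not found $\gamma_m$ exactly for $m\ge3$. Our
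extremal constructions use very large fitness differences, and although Example 1
shows a substantial effect with small fecundities, we do not know the best bound
for a given strength of selection. Finally, the uninformed strategy constructed
in Section 5 needs no record of its lineage, but it does need to count the years.
For organisms that cannot do even this, we have not determined the greatest value
of old news.

\begin{thebibliography}{99}

\bibitem{Bialek01} W. Bialek, I. Nemenman, and N. Tishby. Predictability,
complexity, and learning. {\em Neural Computation}, 13:2409--2463, 2001.

\bibitem{Marzen18} S. E. Marzen and J. P. Crutchfield. Optimized bacteria are
environmental prediction engines. arXiv:1802.03105, 2018.

\bibitem{Kelly56} J. L. Kelly. A new interpretation of information rate.
{\em Bell System Technical Journal}, 35:917--926, 1956.

\bibitem{Barron88} A. R. Barron and T. M. Cover. A bound on the financial value
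of information. {\em IEEE Transactions on Information Theory}, 34:1097--1100,
1988.

\bibitem{Bergstrom05} C. T. Bergstrom and M. Lachmann. The fitness value of
information. arXiv:q-bio/0510007, 2005.

\bibitem{Donaldson10} M. C. Donaldson-Matasci, C. T. Bergstrom, and M. Lachmann.
The fitness value of information. {\em Oikos}, 119:219--230, 2010.

\bibitem{Permuter11} H. H. Permuter, Y.-H. Kim, and T. Weissman. Interpretations
of directed information in portfolio theory, data compression, and hypothesis
testing. {\em IEEE Transactions on Information Theory}, 57:3248--3259, 2011.

\bibitem{Rivoire11} O. Rivoire and S. Leibler. The value of information for
populations in varying environments. {\em Journal of Statistical Physics},
142:1124--1166, 2011.

\bibitem{Kobayashi17} T. J. Kobayashi and Y. Sughiyama. Stochastic and
information-thermodynamic structures of population dynamics in fluctuating
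environment. arXiv:1703.00125, 2017.

\bibitem{Kobayashi19} T. J. Kobayashi and Y. Sughiyama. Individual sensing can
gain more fitness than its information. arXiv:1712.09462, 2017.

\bibitem{Tuljapurkar90} S. Tuljapurkar. {\em Population Dynamics in Variable
Environments}. Springer, 1990.

\bibitem{McNamara95} J. M. McNamara. Implicit frequency dependence and kin
selection in fluctuating environments. {\em Evolutionary Ecology}, 9:185--203,
1995.

\bibitem{McNamara97} J. M. McNamara. Optimal life histories for structured
populations in fluctuating environments. {\em Theoretical Population Biology},
51:94--108, 1997.

\bibitem{Davis90} M. H. A. Davis and A. R. Norman. Portfolio selection with
transaction costs. {\em Mathematics of Operations Research}, 15:676--713, 1990.

\bibitem{Kobayashi15} T. J. Kobayashi and Y. Sughiyama. Fluctuation relations of
fitness and information in population dynamics. {\em Physical Review Letters},
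115:238102, 2015.

\bibitem{Ebrahimi04} N. Ebrahimi, E. S. Soofi, and H. Zahedi. Information
properties of order statistics and spacings. {\em IEEE Transactions on
Information Theory}, 50:177--183, 2004.

\bibitem{McFadden74} D. McFadden. Conditional logit analysis of qualitative
choice behavior. In P. Zarembka, editor, {\em Frontiers in Econometrics}, pages
105--142. Academic Press, 1974.

\bibitem{Haccou95} P. Haccou and Y. Iwasa. Optimal mixed strategies in stochastic
environments. {\em Theoretical Population Biology}, 47:212--243, 1995.

\end{thebibliography}

\end{document}
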